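# Representation of the non-dominated set of matroid problems without enumerating it

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies representations of the non-dominated set when that set is not given. We consider minimum spanning tree problems and, more generally, matroid problems with $n$ elements and a fixed number $d$ of non-negative integer linear costs. We prove that every feasible point is approximated within a factor $1+\delta$ by an *efficient* base that lies few exchanges away from a supported base. The number of exchanges is polynomial in $\log n$ and $1/\delta$ for $d\le3$, and polynomial in $2^{\sqrt{\log n}}$ and $1/\delta$ for larger $d$. Such efficient bases can be computed deterministically. For fixed $\delta$, this takes quasi-polynomial time for two and three objectives, and $2^{n^{o(1)}}$ times a polynomial in the input size otherwise. For two objectives and positive costs, we obtain a quasi-polynomial approximation scheme for choosing at most $k$ non-dominated points with the best $\epsilon$-indicator. In contrast, coverage and uniformity are NP-hard to approximate within any constant factor in this setting.

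*Keywords:* multiobjective discrete optimization, representation, matroid, spanning tree, supported solution

## 1. Introduction

A *representation* of the non-dominated set is a small subset that can be shown to a decision maker in place of the whole set. Its quality is usually measured by coverage, uniformity [2] or the $\epsilon$-indicator [3]. Vaz et al. [1] optimize these measures in polynomial time for two objectives, assuming that the non-dominated set is given. Recent work on more objectives makes the same assumption [4, 5].

For combinatorial problems, this assumption hides the main cost. The biobjective spanning tree problem may have exponentially many non-dominated points [6], and finding the best tree under a prescribed budget is NP-hard [7]. The known ways around enumeration each give something up:

- Direct methods [8, 9] return non-dominated points, but solve NP-hard subproblems.
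- Approximation schemes [10, 11, 12, 13] run in polynomial time, but their solutions may all be dominated; see [14]. They do not return a subset of the non-dominated set.
- Supported solutions are efficient and easy to compute. They often represent the set well in experiments [16], but guarantee only a constant factor [15].
- Smoothed analysis [17] gives exact solutions, but for a randomly perturbed instance.

This article shows that exact efficiency and arbitrary accuracy can be obtained together on every instance of a matroid problem. The reason is structural: each feasible point is approximated by an efficient base within a small number $D$ of exchanges of a supported base, and $D$ does not depend on the size of the costs. Table 1 gives the bounds. We are not aware of an earlier subexponential algorithm with this guarantee, even for biobjective spanning trees.

| Objectives | Exchanges $D$ | Time-complexity |
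|---|---|---|
| $d=2,3$ | $\mathcal O\big((\log n)^{5d+2}/\delta^{2d+1}\big)$ | $n^{\mathcal O(D)}s^{\mathcal O(1)}$ |
| fixed $d\ge4$ | $2^{\mathcal O(\sqrt{\log n})}/\delta^{2d+1}$ | $n^{\mathcal O(D)}s^{\mathcal O(1)}$ |

Table 1: Bounds for accuracy $1+\delta$, where $n$ is the number of elements and $s$ is the input size.

The method adds to the feasible points a small convex body derived from their own convex hull. It then solves a Chebyshev scalarization over this Minkowski sum. The body is designed so that a base far from all supported bases can always be improved.

The closest structural result that we know is the proximity theorem of Eisenbrand et al. [18] for bases of prescribed weight, whose bound grows with the largest weight. Our proofs use the hierarchy of Dobkin and Kirkpatrick [19], random sampling in the style of Clarkson [20], the partition theorem of Matoušek [21], and the shortest-cycle argument of matroid intersection [22].

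Section 2 gives definitions and states the main result. Section 3 constructs the convex body, and Section 4 proves an exchange property of matroids. Section 5 combines the two. Section 6 treats the three representation problems, and Section 7 concludes.

## 2. Definitions and Notation

### 2.1. Optimality concepts

Let a matroid on a ground set $E$ with $n\ge2$ elements and positive rank be given by an independence oracle. Each element has a cost vector $w(e)\in\mathbb Z^d$, where $d\ge2$ is fixed. Constants in $\mathcal O(\cdot)$ may depend on $d$. The feasible solutions are the bases $T$, and all components of $w(T)=\sum_{e\in T}w(e)$ are minimized. Superscripts denote components, and $\mathbf 1$ is the all-ones vector.

Let $Y$ be the set of cost vectors of bases. A point $y$ *dominates* $y'$ if $y\le y'$ and $y\neq y'$. The *non-dominated set* is denoted by $B$, and a base $T$ is *efficient* if $w(T)\in B$. A base is *supported* if it minimizes $\lambda\cdot w(T)$ for some $\lambda$ with positive components. The *ideal point* $y^I$ is the componentwise minimum of $Y$.

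### 2.2. Representation problems

For a non-empty set $R\subseteq B$, the three measures are

$$I_\epsilon(R,B)=\max_{b\in B}\min_{r\in R}\max_i\frac{r^i}{b^i},\qquad I_C(R,B)=\max_{b\in B}\min_{r\in R}\|r-b\|,\qquad I_U(R)=\min_{r\ne r'\in R}\|r-r'\|.$$

Here $I_\epsilon$ requires positive costs, and $\|\cdot\|$ is an $\ell_p$-norm. The $\epsilon$-indicator $I_\epsilon$ and the coverage $I_C$ are minimized subject to $|R|\le k$. The uniformity $I_U$ is maximized subject to $|R|=k$. The input is the matroid with its costs, and not the set $B$.

### 2.3. General properties

We write $\operatorname{rk}$ for the rank function. For a base $T$ and $f\notin T$, we say that $f$ *can replace* $e\in T$ if $T-e+f$ is a base. Equivalently, $f\notin\operatorname{span}(T-e)$. We use the following standard fact [22, Chapter 39].

**(M)** Let $e_1,\dots,e_m\in T$ be distinct and let $f_1,\dots,f_m\notin T$. If $f_j$ can replace $e_l$ exactly when $j=l$, then exchanging all the $e_j$ for all the $f_j$ gives a base.

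The hyperplanes $\{\lambda:\lambda\cdot w(e)=\lambda\cdot w(f)\}$ cut $\mathbb R^d$ into $n^{\mathcal O(1)}$ cells, and the greedy base is constant on each cell. Hence $Z=\operatorname{conv}Y$ has $n^{\mathcal O(1)}$ vertices, which can be listed in polynomial time.

The support function of a polytope $P$ is $h_P(a)=\max_{x\in P}a\cdot x$. We also use the partition theorem [21] in the following form.

**(P)** Let $g\ge2$. Any set of $m>g$ points in $\mathbb R^d$ can be partitioned into groups of at least $g$ and fewer than $2g$ points so that, for every hyperplane, only $\mathcal O((m/g)^{1-1/d})$ groups have points strictly on both sides.

### 2.4. Main result

Let $\kappa=\log_2 n$ if $d\le3$. For $d\ge4$, let $\kappa=2^{c\sqrt{\log_2 n}}$, with a suitable constant $c$ depending on $d$. Given a rational $\delta\in(0,1]$, we call $u\in\mathbb Q^d$ *reachable* if

$$u\ \ge\ p+\delta\,(q-y^I)\qquad\text{for some }p,q\in Y. \tag{1}$$

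For non-negative costs, $(1+\delta)p$ is reachable for every $p\in Y$, by taking $q=p$.

**Theorem 2.1.** *There is a bound $D=\mathcal O(\kappa^{5d+2}/\delta^{2d+1})$ with the following properties.*

*(a) If $u$ is reachable, there are an efficient base $T$ and a supported base $T^*$ with $w(T)\le u$ and $|T\setminus T^*|\le D$.*

*(b) For every $u\in\mathbb Q^d$, a deterministic algorithm returns an efficient base $T$ in time $n^{\mathcal O(D)}s^{\mathcal O(1)}$, where $s$ is the size of the input, including $u$ and $\delta$. If $u$ is reachable, then $w(T)\le u$.*

## 3. Enlarging the Convex Hull

The polytope $Z$ may have many facets. In this section we construct a polytope $W$ such that, whichever point of $W$ is taken as its origin, a polytope with few facets fits between $Z$ and $Z+W$.

**Proposition 3.1.** *Let $Z\subset\mathbb R^d_{\ge0}$ be a rational polytope with at most $N\ge2$ vertices. There are integers $K$ and $L$, and a polytope $W$ with $LZ\subseteq W\subset\mathbb R^d_{\ge0}$, such that for every $x\in W$ some polytope $Q$ defined by at most $K$ inequalities satisfies*

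$$Z\ \subseteq\ Q\ \subseteq\ Z+W-x. \tag{2}$$

*For $d\le3$, we have $K,L=\mathcal O(\log N)$, and $W$ is computable in polynomial time. In general, $K,L=2^{\mathcal O(\sqrt{\log N})}$, and $W$ is computable in time $N^{2^{\mathcal O(\sqrt{\log N})}}$ times a polynomial in the encoding length of $Z$.*

Choose a cube $\Pi=[0,\mu]^d\supseteq Z$ with $\mu>0$, and put $Z_0=Z+\Pi$. This polytope is full-dimensional and has $N^{\mathcal O(1)}$ faces. The $2d$ coordinate directions are among its facet normals.

It suffices to find a polytope $W'$ that satisfies the proposition for $Z_0$. Indeed, put $W=\Pi+W'$. Given $x=\pi+x'$ with $\pi\in\Pi$ and $x'\in W'$, take the polytope $Q'$ that belongs to $x'$. Then $Q=Q'-\pi$ satisfies (2).

### 3.1. Two and three objectives

PROOF OF PROPOSITION 3.1 FOR $d\le3$. We build a hierarchy $Z_0\subseteq Z_1\subseteq\dots\subseteq Z_L$ as in [19].

Suppose that $Z_\ell$ has more than 24 facets. Triangulate its normal fan without adding rays, and call two facets *adjacent* if their normals are generators of a common cone. This graph is planar, so at least half of the facets have degree at most 11. We can therefore choose at least $1/48$ of the facets so that they are pairwise non-adjacent, have degree at most 11, and have normals other than the coordinate directions. Deleting their inequalities gives $Z_{\ell+1}$.

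After $L=\mathcal O(\log N)$ steps, at most 24 facets remain. Each $Z_\ell$ contains $Z_0$ and lies in its bounding box. Hence $W'=Z_1+\dots+Z_L$ satisfies $LZ_0\subseteq W'\subset\mathbb R^d_{\ge0}$. In fixed dimension, this sum has polynomial size and is computable in polynomial time.

Let $x=z_1+\dots+z_L$ with $z_\ell\in Z_\ell$, and write $h_\ell=h_{Z_\ell}$. For $\ell<L$, consider the convex cone

$$C_\ell=\{a:\ a\cdot z_{\ell+1}>h_\ell(a)\}.$$

The function $h_\ell$ is linear on each cone of the triangulation. Thus every $a\in C_\ell$ lies in the open star of the normal of some facet of $Z_\ell$ that $z_{\ell+1}$ violates. All violated facets were deleted in step $\ell$, so they are non-adjacent and their open stars are disjoint. Since $C_\ell$ is connected and contains their normals, at most one facet is violated.

Define $Q$ by the inequalities of $Z_L$ and, for each $\ell<L$, those of the violated facet, if any, and of its neighbours. These are at most $24+12L$ inequalities, all valid for $Z_0$. We show by downward induction on $\ell$ that, for all $a$,

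$$h_Q(a)\ \le\ h_\ell(a)+\sum_{j>\ell}\big(h_j(a)-a\cdot z_j\big). \tag{3}$$

The terms of the sum are non-negative, and the case $\ell=L$ is clear.

If $a\in C_\ell$, then $a$ lies in a cone whose generators all give inequalities of $Q$. Hence $h_Q(a)\le h_\ell(a)$. If $a\notin C_\ell$, then

$$h_{\ell+1}(a)\le h_\ell(a)+\big(h_{\ell+1}(a)-a\cdot z_{\ell+1}\big),$$

and (3) follows from the case $\ell+1$. For $\ell=0$, inequality (3) says that $Q\subseteq Z_0+W'-x$. □

### 3.2. Any fixed number of objectives

For $d\ge4$ the adjacency graph need not be sparse. We use sampling instead, with fewer levels.

PROOF OF PROPOSITION 3.1 IN GENERAL. Triangulate the normal fan of $Z_0$ into $N_1=N^{\mathcal O(1)}$ simplicial cones without adding rays. Write $h=h_{Z_0}$, and put $J=\lceil\sqrt{\log_2N_1}\rceil$ and $b=2^{J+1}$. Then $b^J>N_1$.

We construct polytopes $W_0,\dots,W_J\subset\mathbb R^d_{\ge0}$ with $(2^j-1)Z_0\subseteq W_j$ and the following invariant. For every $x\in W_j$, there are a polytope $Q$ and a set $\mathcal C$ of at most $N_1/b^j$ *exceptional* cones such that

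$$h_Q(a)\ \le\ h(a)+h_{W_j}(a)-a\cdot x\qquad\text{for all $a$ in the cones outside $\mathcal C$.} \tag{4}$$

Here $Q$ is defined by facet inequalities of $Z_0$, including those of its bounding box. Initially, $W_0=\{0\}$, $Q$ is the bounding box, and all cones are exceptional.

Given $W_j$ and a point $x'\in\mathbb R^d$, let $\mathcal C_j(x')$ be the set of cones that contain some $a$ with $a\cdot x'>h(a)+h_{W_j}(a)$. The exceptional sets at level $j+1$ will be of this form. Let $\Lambda\ge2$ bound the number of distinct sets $\mathcal C_j(x')$ and the number of exceptional sets at level $j$.

Sample each cone independently with probability $\min\{1,\,2b^{j+1}\ln(4\Lambda)/N_1\}$. By the Chernoff and union bounds, there is a sample $\mathcal S$ such that:

- every set $\mathcal C_j(x')$ with more than $N_1/b^{j+1}$ cones meets $\mathcal S$;
- every exceptional set at level $j$ contains $\mathcal O(b\log\Lambda)$ cones of $\mathcal S$.

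The method of conditional expectations finds such a sample in time polynomial in $\Lambda$ and $N_1$.

Let $V$ consist of the points $x'$ with $a\cdot x'\le h(a)+h_{W_j}(a)$ for all $a$ in the sampled cones and for the $2d$ coordinate directions. Then $V$ contains $Z_0+W_j$ and lies in its bounding box. Put $W_{j+1}=W_j+V$. This polytope lies in $\mathbb R^d_{\ge0}$ and contains $(2^{j+1}-1)Z_0$.

Let $x\in W_j$ and $x'\in V$, and take $Q$ and $\mathcal C$ for $x$. For each cone in $\mathcal S\cap\mathcal C$, add the $d$ facet inequalities of its generators to $Q$. Then $h_Q\le h$ on these cones. The inequality in (4) now holds on every sampled cone and in the coordinate directions, so $Q+x\subseteq V$. For $a$ in a cone outside $\mathcal C_j(x')$, we obtain

$$h_Q(a)\ \le\ h_V(a)-a\cdot x\ \le\ h(a)+h_{W_j}(a)+h_V(a)-a\cdot(x+x').$$

This is (4) for the point $x+x'$ of $W_{j+1}$. The set $\mathcal C_j(x')$ misses $\mathcal S$, so it has at most $N_1/b^{j+1}$ cones.

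At level $J$ no cone is exceptional. Hence $W'=W_J$ has the required property, with $L=2^J-1$.

It remains to bound the sizes. The condition that a cone is not in $\mathcal C_j(x')$ is a finite system of linear inequalities in $x'$. It has one inequality for each ray in the common refinement of that cone and the normal fan of $W_j$. The sets $\mathcal C_j(x')$ can therefore be listed from a hyperplane arrangement in $\mathbb R^d$. Each level raises the number of faces to a constant power and multiplies encoding lengths by a constant. Thus $\Lambda$ and all face numbers are at most $N^{2^{\mathcal O(J)}}$. This gives the running time, and $K=\mathcal O(Jb\log\Lambda)=2^{\mathcal O(J)}$. □

## 4. Exchanges with a Small Effect

Suppose that a base $T^*$ is nearly optimal for each of a few linear functions. The next result shows that any base far from $T^*$ can be moved towards it while hardly increasing any of these functions.

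**Proposition 4.1.** *Let the vectors $w(e)\in\mathbb R^d$ be distinct, and let $\alpha_i(e)=a_i\cdot w(e)$ for non-zero vectors $a_1,\dots,a_K$. Let $A\ge1$ be an integer, and let $T^*$ be a base such that*

$$\alpha_i(T^*)\le\alpha_i(T')+A\qquad\text{for all $i$ and all bases $T'$.}$$

*Let $T$ be a base, and let $X\subseteq T\setminus T^*$ have more than $c_dK^{3d+1}A^{2d+1}$ elements, where $c_d$ depends only on $d$. Then, for some $m\ge1$, there are distinct $e_1,\dots,e_m\in X$ and $f_1,\dots,f_m\in T^*\setminus T$ such that exchanging the $e_j$ for the $f_j$ in $T$ gives a base, and*

$$\alpha_i(f_j)-\alpha_i(e_j)\le 1/m\qquad\text{for all } i,j. \tag{5}$$

PROOF. Contract $T\cap T^*$ and delete the elements outside $T\cup T^*$. We may thus assume that $T$ and $T^*$ partition $E$. Call $f\in T^*$ a *partner* of $e\in T$ if $e\notin\operatorname{span}(T^*-f)$.

*Step 1: walls.* For a real $\theta$, put

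$$S_i(\theta)=\{f\in T^*:\alpha_i(f)\le\theta\},\qquad \rho_i(\theta)=\operatorname{rk}\{e\in E:\alpha_i(e)\le\theta\}-|S_i(\theta)|\ \ge0.$$

A greedy base $T'$ for $\alpha_i$ spans each sublevel set of $\alpha_i$ by its elements in that set. Hence

$$\int\rho_i(\theta)\,d\theta=\alpha_i(T^*)-\alpha_i(T')\le A.$$

If $\rho_i(\theta)=0$, then every $e\in T$ with $\alpha_i(e)\le\theta$ has all its partners in $S_i(\theta)$.

Let $g=KA+1$. By averaging over translations, we can choose for each $i$ two grids on the real line:

- a *coarse* grid of spacing 1, on which the values of $\rho_i$ sum to at most $A$;
- a *fine* grid of spacing $1/g$, on which they sum to at most $gA$.

A pair $(i,\theta)$ with $\theta$ on one of these grids and $\rho_i(\theta)>0$ is a coarse or fine *wall*, respectively. There are at most $KA$ coarse walls.

*Step 2: groups.* Apply (P) to the vectors of $X$, and keep exactly $g$ elements of each group. Let $G\ge|X|/(2g)$ be the number of groups. We say that $(i,\theta)$ *splits* a group $\Gamma$ if

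$$\min_{e\in\Gamma}\alpha_i(e)\le\theta<\max_{e\in\Gamma}\alpha_i(e).$$

Any pair $(i,\theta)$ splits at most $\chi=\mathcal O(G^{1-1/d})$ groups. Discard the at most $KA\chi$ groups that are split by a coarse wall.

For a remaining group $\Gamma$, an element $f\in T^*$ and an element $e\in\Gamma$, we use three terms:

- $f$ is *far* if some coarse wall $(i,\theta)$ has $\alpha_i(e')\le\theta<\alpha_i(f)$ for all $e'\in\Gamma$;
- $f$ is *harmless* if $\alpha_i(f)-\alpha_i(e')\le1$ for all $i$ and all $e'\in\Gamma$;
- the pair $(e,f)$ is *small* if $\alpha_i(f)-\alpha_i(e)\le1/g$ for all $i$.

The group is *obstructed* if some $e\in\Gamma$ has a partner $f$ that is neither far nor harmless, and for which $(e,f)$ is not small.

*Step 3: few groups are obstructed.* Fix such a pair $(e,f)$ for each obstructed group $\Gamma$.

Since $f$ is not harmless, there are an index $i$, an element $e'\in\Gamma$ and a coarse grid point $\theta$ with $\alpha_i(e')\le\theta<\alpha_i(f)$. If $(i,\theta)$ were a wall, it would not split $\Gamma$, and $f$ would be far. Hence $\rho_i(\theta)=0$, and

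$$f\text{ is not a partner of any }e''\in T\text{ with }\alpha_i(e'')\le\theta. \tag{6}$$

Since $(e,f)$ is not small, there are an index $i'$ and a fine grid point $\theta'$ with $\alpha_{i'}(e)\le\theta'<\alpha_{i'}(f)$. As $f$ is a partner of $e$, the pair $(i',\theta')$ is a wall.

Give $\Gamma$ the *type* $(i,i',\theta')$ and the interval $[\min_\Gamma\alpha_i,\max_\Gamma\alpha_i)$. This interval is non-empty, because $\alpha_i(e')\le\theta<\alpha_i(e)$ by (6).

Consider groups $\Gamma_1,\Gamma_2,\dots$ of one type with disjoint intervals, in increasing order, and let $(e_j,f_j)$ be their pairs. By (6), $f_j$ is not a partner of $e_1,\dots,e_{j-1}$. Moreover, $f_j\notin S_{i'}(\theta')$. Thus $\operatorname{span}(T^*-f_j)$ contains $S_{i'}(\theta')\cup\{e_1,\dots,e_{j-1}\}$, but not $e_j$. It follows that $S_{i'}(\theta')\cup\{e_1,e_2,\dots\}$ is independent. All its elements have $\alpha_{i'}\le\theta'$, so there are at most $\rho_{i'}(\theta')$ such groups.

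Every real number lies in at most $\chi$ intervals of one type. These intervals can therefore be partitioned into $\chi$ families of disjoint intervals, and at most $\chi\rho_{i'}(\theta')$ groups have this type. Summing over the types gives at most $K^2gA\chi$ obstructed groups.

If every group were discarded or obstructed, we would have $G\le2K^2gA\chi$. Then $G=\mathcal O((K^2gA)^d)$ and $|X|=\mathcal O(K^{3d+1}A^{2d+1})$. For a sufficiently large $c_d$, some remaining group $\Gamma$ is therefore not obstructed.

*Step 4: an exchange in $\Gamma$.* If a harmless element can replace an element of $\Gamma$ in $T$, then (5) holds with $m=1$. We may thus assume that all harmless elements lie in $\operatorname{span}(T\setminus\Gamma)$.

Define a digraph on $\Gamma$, with loops allowed. It has an arc $e\to e'$ if some partner $f$ of $e$, with $(e,f)$ small, can replace $e'$ in $T$.

Suppose that this digraph has a cycle. Take a shortest one, $e_1\to\dots\to e_m\to e_1$, and let $f_j$ be the partner that defines the arc leaving $e_j$. By minimality, $f_j$ can replace the successor of $e_j$ and no other element of the cycle. In particular, the $f_j$ are distinct, and by (M) the exchange gives a base. Since $m\le g$ and the pairs $(e_j,f_j)$ are small, (5) holds.

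It remains to exclude the acyclic case. Number $\Gamma=\{e_1,\dots,e_g\}$ so that all arcs lead to smaller indices. Let $U\subseteq T^*$ be the set of elements that are not far. We claim that $U\cup\Gamma$ is independent.

Otherwise, there are an index $j$ and a circuit $C$ with $e_j\in C\subseteq U\cup\{e_1,\dots,e_j\}$. Every $f\in C\cap U$ is a partner of some $e_l$ with $l\le j$, since otherwise $f\in\operatorname{span}(C-f)\subseteq\operatorname{span}(T^*-f)$. As $\Gamma$ is not obstructed, $f$ is harmless or $(e_l,f)$ is small. In either case,

$$f\in\operatorname{span}\big((T\setminus\Gamma)\cup\{e_1,\dots,e_{j-1}\}\big).$$

Then $e_j$ lies in this span as well, which contradicts the independence of $T$. The claim follows.

For $S\subseteq T^*$, put $\psi(S)=\operatorname{rk}(S\cup\Gamma)-|S|$. This function is non-negative and submodular, so $\psi(S\cap S')\le\psi(S)+\psi(S')$. Also, $\psi(T^*)=0$. The set $U$ is the intersection of $T^*$ with the sets $S_i(\theta)$ over the coarse walls that have $\alpha_i\le\theta$ on $\Gamma$. Each of these satisfies $\psi(S_i(\theta))\le\rho_i(\theta)$. Hence $\psi(U)\le KA<g$, whereas the claim gives $\psi(U)=g$. This is a contradiction. □

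## 5. The Scalarization

We first prove Theorem 2.1 for rational costs in general position, and then remove this restriction.

### 5.1. Costs in general position

The costs are in *general position* if, for every forest on the vertex set $E$ with at most $d$ edges, the vectors $w(e)-w(f)$ of its edges are linearly independent. Given $\lambda\ne0$, call $e$ *tied* if $\lambda\cdot w(e)=\lambda\cdot w(f)$ for some $f\ne e$. In general position, a spanning forest of the ties has at most $d-1$ edges. Hence fewer than $2d$ elements are tied.

All bases have the same cardinality, so we can translate the costs to obtain $y^I=0$, and translate $u$ accordingly. Apply Proposition 3.1 to $Z=\operatorname{conv}Y$. It gives $W$, with $K,L=\mathcal O(\kappa)$. Define

$$\sigma=\frac{\delta}{L+1},\qquad H=u-\sigma(Z+W)-\mathbb R^d_{\ge0},\qquad t(y)=\min\{t:\ y-t\mathbf 1\in H\}.$$

Minimizing $t(y)$ over $Y$ is a Chebyshev scalarization of the set $Y+\sigma(Z+W)$ with reference point $u$.

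Let $t^*$ be the minimum, and put $H^*=H+t^*\mathbf 1$. The polyhedron $H^*$ has no point of $Y$ in its interior. We call a base $T$ *best* if $y=w(T)$ is optimal for the following criteria, in this order:

1. $t(y)$ is minimum;
2. the smallest face of $H^*$ that contains $y$ has maximum dimension;
3. the sum of the components of $y$ is minimum.

**Proposition 5.2.** *Every best base $T$ is efficient. If $u$ is reachable, then $w(T)\le u$.*

PROOF. Let $y=w(T)$, and suppose that $y+v\in Y$ dominates $y$. Then $v\le0$, so $y+2v\in H^*$. The smallest face containing the midpoint $y+v$ also contains $y$. Thus $y+v$ is at least as good as $y$ in the first two criteria and better in the third, a contradiction.

Now let $u\ge p+\delta q$ with $p,q\in Y$. Since $(L+1)q\in Z+W$, we have $p\in H$, and so $t^*\le0$. Hence $y\in H$. Since $Z+W\subset\mathbb R^d_{\ge0}$, it follows that $y\le u$. □

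**Proposition 5.3.** *Let the costs be in general position, and let $T$ be a best base. There is a base $T^*$ with $|T\setminus T^*|=\mathcal O(\kappa^{5d+2}/\delta^{2d+1})$ such that $w(T^*)$ is a vertex of $Z$ and minimizes $\lambda\cdot w$ for some $\lambda\ge0$, $\lambda\neq0$.*

PROOF. Let $y=w(T)$, and let $F$ be the smallest face of $H^*$ containing $y$. Choose $\lambda\ne0$ whose maximum over $H^*$ is attained exactly on $F$. Then $\lambda\ge0$. We first note that

$$y+v\in Y\ \text{ and }\ y+2v\in H^*\quad\Longrightarrow\quad\lambda\cdot v=0. \tag{7}$$

Indeed, the smallest face containing $y+v$ contains $F$. If $\lambda\cdot v\ne0$, it contains $F$ strictly, which contradicts the choice of $T$.

Write $y=u+t^*\mathbf 1-\sigma(z_0+x)-r$ with $z_0\in Z$, $x\in W$ and $r\ge0$. Since $y$ maximizes $\lambda$ over $H^*$, the point $z_0$ minimizes $\lambda$ over $Z$. Take the polytope $Q$ of Proposition 3.1 for this $x$. By (2),

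$$y+\sigma(z_0-Q)\subseteq H^*.$$

The point $z_0$ is a convex combination of at most $d$ vertices of $Z$, all minimizing $\lambda$. One of them, $z=w(T^*)$, has a coefficient $\beta\ge1/d$. Since $Z\subseteq Q$, we have $\beta(z-Q)\subseteq z_0-Q$.

Add to $Q$ the inequality $\lambda\cdot q\ge\lambda\cdot z$, which is valid for $Z$. Put $P=z-Q$ for the resulting polytope. Then $P$ is convex, contains $0$, and satisfies

$$z-Z\subseteq P,\qquad y+\frac\sigma dP\subseteq H^*. \tag{8}$$

Write $P=\{v:\ a_i\cdot v\le b_i \text{ for all } i\}$. There are at most $K+1$ inequalities, all $b_i$ are non-negative, and one of the inequalities is $\lambda\cdot v\le0$.

Let $A=\lceil2d/\sigma\rceil=\mathcal O(\kappa/\delta)$. We rescale the inequalities by positive factors:

- if $b_i>0$, we arrange that $b_i=A$;
- if $b_i=0$, we arrange that every positive value of $a_i\cdot(w(f)-w(e))$, with $e,f\in E$, exceeds 1.

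By the first inclusion in (8), $T^*$ satisfies the hypothesis of Proposition 4.1. Let $X$ be the set of elements of $T\setminus T^*$ that are not tied for $\lambda$.

Suppose that $|X|>c_d(K+1)^{3d+1}A^{2d+1}$. Proposition 4.1 gives an exchange. Put $v_j=w(f_j)-w(e_j)$ and $v=\sum_jv_j$, so that $y+v\in Y$.

By (5), $a_i\cdot v\le1=b_i/A$ whenever $b_i>0$. Whenever $b_i=0$, it gives $a_i\cdot v_j\le0$ for every $j$. Hence $v\in P/A$, and (8) yields $y+2v\in H^*$.

In particular, $\lambda\cdot v_j\le0$ for every $j$. Equality is impossible, because $e_j$ is not tied. Thus $\lambda\cdot v<0$, which contradicts (7). Therefore

$$|T\setminus T^*|\le c_d(K+1)^{3d+1}A^{2d+1}+2d.\qquad\square$$

### 5.2. The algorithm

Let $D$ be the bound of Proposition 5.3. For costs in general position, the algorithm proceeds as follows.

1. List the vertices of $Z$ and their bases. Each vertex has only one base, because it is optimal for an open set of weight vectors, and a generic weight vector gives distinct element weights.
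2. Compute $W$ and the facets of $H$.
3. List all bases within $D$ exchanges of the bases of step 1.
4. Return the listed base that is best according to the three criteria.

By Proposition 5.3, the list contains every best base. The algorithm therefore returns a best base, and Proposition 5.2 applies to it. No separate test of efficiency is needed. The list has $n^{\mathcal O(D)}$ members, and the cost of step 2 is within the bound of Theorem 2.1.

### 5.3. Integer costs

PROOF OF THEOREM 2.1. Choose $\eta>0$ with $4\eta<\lfloor u^i\rfloor+1-u^i$ for all $i$. Define

$$w'(e)=w(e)+\nu\Big(\sum_iw^i(e)\Big)\mathbf 1,\qquad w''(e)=w'(e)+\pi(e),\qquad\|\pi(e)\|_\infty\le\frac{\nu}{4n}.$$

Here $\nu>0$ is so small that $\|w''(T)-w(T)\|_\infty\le\eta$ for every base $T$.

We choose the vectors $\pi(e)$ one at a time so that $w''$ is in general position. A forest containing the new element $e$ can be replaced by one with the same span and the same number of edges in which $e$ is a leaf. Hence $w''(e)$ only has to avoid $n^{\mathcal O(1)}$ proper affine subspaces. A grid of polynomial size contains a suitable choice, and all numbers have polynomial encoding length.

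Suppose that $T'$ dominates $T$ under $w$. By integrality, its component sum is smaller by at least 1, so $w''(T')\le w''(T)-(\nu/2)\mathbf 1$. Every base that is efficient under $w''$ is therefore efficient under $w$.

Run the algorithm with the costs $w''$ and the point $u+3\eta\mathbf 1$. If $u$ is reachable under $w$, then this point is reachable under $w''$. The returned base then satisfies $w(T)\le u+4\eta\mathbf 1$, and integrality gives $w(T)\le u$. This proves (b).

For (a), keep $\nu$ fixed and let $\pi$ tend to zero through choices in general position. Proposition 5.3 gives triples $(T,T^*,\lambda)$, which we normalize by $\sum_i\lambda^i=1$. Along a subsequence, the two bases are constant and $\lambda$ converges. In the limit, $T^*$ minimizes $\lambda\cdot w'=(\lambda+\nu\mathbf 1)\cdot w$. These weights are positive, so $T^*$ is supported. □

## 6. The Representation Problems

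### 6.1. The ϵ-indicator

**Corollary 6.1.** *In time $n^{\mathcal O(D)}s^{\mathcal O(1)}$, one can compute a set $B'\subseteq B$, with a base for each of its points, such that every $p\in Y$ has some $y\in B'$ with*

$$y-y^I\le(1+\delta)(p-y^I).$$

*The cardinality of $B'$ is polynomial in $s$ and $1/\delta$. For positive costs, $I_\epsilon(B',B)\le1+\delta$.*

PROOF. Put $\delta'=\delta/3$. Apply Theorem 2.1(b) with accuracy $\delta'$ to every $u$ such that each component of $u-y^I$ is zero or a power $(1+\delta')^j$, $j\ge0$, that is at most twice the range of that objective. For each $p\in Y$, one of these points satisfies

$$(1+\delta')(p-y^I)\le u-y^I\le(1+\delta')^2(p-y^I).$$

This point is reachable, and $(1+\delta')^2\le1+\delta$. The last assertion follows from $y^I\ge0$. □

**Corollary 6.2.** *For $d=2$, positive costs and any $k\ge1$, one can compute in time $n^{\mathcal O(D)}s^{\mathcal O(1)}$ a set $R\subseteq B$ with $|R|\le k$ whose $\epsilon$-indicator is at most $1+\delta$ times the optimum.*

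PROOF. Compute $B'$ with accuracy $\delta'=\delta/3$. Choose $R\subseteq B'$ with $|R|\le k$ that minimizes $I_\epsilon(R,B')$. The dynamic programming algorithm of Vaz et al. [1] does this in polynomial time, after taking reciprocals of the components.

Let $R^*$ be optimal for $B$. Replacing each of its points by an approximating point of $B'$ shows that $I_\epsilon(R,B')\le(1+\delta')I_\epsilon(R^*,B)$. Hence

$$I_\epsilon(R,B)\le(1+\delta')I_\epsilon(R,B')\le(1+\delta)I_\epsilon(R^*,B).\qquad\square$$

### 6.2. Exact solutions for a nearby budget

Let $d=2$. For a feasible budget $c$, let $\operatorname{OPT}(c)$ be the minimum of $w^2(T)$ subject to $w^1(T)\le c$. Computing this value is NP-hard for spanning trees [7]. Let $\Delta$ be the range of the first component over $B$.

**Corollary 6.3.** *Given a feasible budget $c$, one can compute in time $n^{\mathcal O(D)}s^{\mathcal O(1)}$ a budget $c'\in[c,\,c+\delta\Delta]$ and a base that is exactly optimal for $c'$.*

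PROOF. Let $q\in B$ minimize the second objective, so that $q-y^I=(\Delta,0)$. The point $u=(c+\delta\Delta,\gamma)$ is reachable whenever $\gamma\ge\operatorname{OPT}(c)$.

Binary search finds an integer $\gamma$ such that the algorithm returns a base $T$ with $w(T)\le u$ for $\gamma$, but not for $\gamma-1$. Then $\gamma\le\operatorname{OPT}(c)$.

If $w^1(T)\le c$, the base is optimal for $c'=c$. Otherwise it is optimal for $c'=w^1(T)$, because it is efficient. □

### 6.3. Coverage and uniformity

When $B$ is given, the biobjective coverage and $\epsilon$-indicator problems are solved by nearly the same algorithms [1]. The following elementary reduction shows that they behave differently when $B$ is not given.

**Proposition 6.4.** *For biobjective spanning trees, $k=3$ and any constant $C\ge1$, it is NP-hard to find a representation whose coverage, or whose uniformity, is within a factor $C$ of the optimum.*

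Proof. Take a Subset Sum instance with positive integers $a_1,\dots,a_m$, total $S$ and target $0<\tau<S$. Choose an integer $\mu>(2C+1)S$.

The graph is a path of $m+1$ bundles of parallel edges. Bundle $j\le m$ has two edges, with costs $(a_j,0)$ and $(0,a_j)$. The last bundle has three edges, with costs

$$(0,\ \mu+S-\tau+1),\qquad(\mu,\mu),\qquad(\mu+\tau+1,\ 0).$$

Thus $Y$ consists of three translates of the set of points $(x,S-x)$, where $x$ ranges over the subset sums.

All points of the two outer translates are non-dominated. A middle point with $x<\tau$ is dominated by $(S,\mu+S-\tau+1)$, and one with $x>\tau$ is dominated by $(\mu+\tau+1,S)$. Hence $B$ consists of two clusters, together with the point $r=(\mu+\tau,\mu+S-\tau)$ exactly when $\tau$ is a subset sum. Each cluster has at least two points and diameter at most $2S$. The distances between the two clusters and $r$ are at least $\mu-S$.

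If $r\in B$, then $r$ and one point of each cluster give coverage at most $2S$ and uniformity at least $\mu-S$. A representation without $r$ has coverage at least $\mu-S$ and uniformity at most $2S$. Since $\mu-S>2CS$, every $C$-approximate representation contains $r$, and this decides the instance. □

## 7. Discussion and Conclusions

For matroid problems, a representation that is nearly optimal for the $\epsilon$-indicator in the biobjective case, and an arbitrarily accurate subset of the non-dominated set for any fixed number of objectives, can be found without enumeration. Theorem 2.1(a) also gives a worst-case justification for searching around supported solutions: a small exchange neighbourhood of them always contains an accurate representation made of exactly efficient bases.

The results have three limitations. First, the algorithm is not polynomial, and its exponents are far too large for direct use; we report no experiments. Second, for maximization problems, Theorem 2.1 measures accuracy from the ideal point. It does not give the multiplicative $\epsilon$-indicator of such problems. Third, the proof of Proposition 4.1 is specific to matroids and does not cover assignment or flow problems.

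A running time polynomial in both $s$ and $1/\delta$ is impossible with an independence oracle. With costs of the form $(c(e),\mu-c(e))$, all bases are efficient. A representation of inverse-polynomial accuracy then solves the exact-weight base problem for polynomially bounded weights, which has no polynomial oracle algorithm [23].

It remains open whether $D$ can be made independent of $n$, which would give a polynomial-time algorithm for each fixed $\delta$. It is also open whether Proposition 3.1 holds with polylogarithmic $K$ and $L$ for $d\ge4$. Since Sections 4 and 5 apply in every dimension, an efficient construction with such bounds would give quasi-polynomial time for every fixed number of objectives.
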